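# A short proof of global convergence for the local reduction based SQP-type method with infinitely many second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Okuno and Fukushima proposed an SQP-type method for semi-infinite programs with infinitely many second-order cone constraints and proved that the accumulation points of its iterates are Karush-Kuhn-Tucker (KKT) points. We give a short, self-contained proof of this theorem. As in their work, we assume that the iterates are bounded, the subproblems have KKT solutions, and the model matrices are bounded and uniformly positive definite. We also keep their nondegeneracy assumptions on the lower-level problems, together with stability of the selected indices and Slater's condition for the subproblem at each accumulation point. Their assumption that the search directions are bounded is not needed. A single inequality gives descent of the penalty function and bounds both the multipliers and the directions. The proof uses neither the implicit function theorem nor the convergence theory of finite cone programs.

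**Keywords.** semi-infinite programming; second-order cone constraints; SQP-type method; global convergence

## 1 Introduction

This paper concerns the semi-infinite second-order cone program (SISOCP)

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\text{Minimize}} & f(x)\\
\text{subject to} & g(x,t)\in\mathcal K^m\quad\text{for all } t\in T.
\end{array}
\tag{1.1}
$$

Here $\mathcal K^m:=\{(z_1,\tilde z)\in\mathbb R\times\mathbb R^{m-1}\mid z_1\ge\|\tilde z\|\}$ with $m\ge2$, and the set $T:=\{t\in\mathbb R^\ell\mid h_i(t)\ge0,\ i=1,\dots,p\}$ is nonempty and compact. The function $f:\mathbb R^n\to\mathbb R$ is of class $C^1$, while $g:\mathbb R^n\times\mathbb R^\ell\to\mathbb R^m$ and $h_i:\mathbb R^\ell\to\mathbb R$ are of class $C^2$.

For scalar semi-infinite constraints, local reduction is a classical technique [6], and line search methods with exact penalty functions were developed in [14, 12]. For finitely many cone constraints, Kato and Fukushima [8] analyzed an SQP-type method. Auslender [1] obtained convergence results for a related class of methods without assuming bounded iterates. More recent work on semi-infinite programs [10, 2] treats algorithms different from the one considered here.

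Okuno and Fukushima [9] combined local reduction with an SQP-type method to solve (1.1). Their main theorem [9, Theorem 4.7] asserts global convergence to KKT points under the assumptions summarized in the abstract and boundedness of the search directions. We know of no proof other than theirs. It represents the constraints through implicit functions, computes the directional derivative of the penalty term in three cases, and bounds the multipliers by a normalization argument. For the decisive step, that the limiting search direction vanishes, it refers to the analysis in [8].

We prove the whole theorem, including that step, without assuming bounded directions. The proof rests on two observations.

1. The KKT conditions of the subproblem give an inequality, (4.1), that contains a free vector. Taking this vector to be zero gives the estimate needed for descent. Taking it to be a Slater point bounds the multipliers and the direction together.
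2. It suffices to find *one* step size at which Armijo's inequality holds strictly. This needs only one convergent sequence of lower-level minimizers. At an iterate, it shows that the line search terminates. At an accumulation point, it yields convergence by continuity.

The individual tools are known. Finding a decrease at the limit point and transferring it to the iterates goes back to Han [5]; see Polak [11] for arguments of this type with Armijo's rule. Our estimate of the max-function adapts the proof of Danskin's theorem [3]. Bounding multipliers at a Slater point is standard in convex duality [7], and the active set argument in Lemma 2.2 is standard in sensitivity analysis [4]. Inequality (2.1), the cancellation behind (2.5), and the argument that the penalty parameter settles appear in [9]. Our contribution is to arrange these tools into a shorter, complete proof.

Section 2 defines the data of the subproblem, and Section 3 recalls the algorithm. Section 4 proves the theorem, and Section 5 contains some remarks.

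We write $z=(z_1,\tilde z)$ for $z\in\mathbb R^m$ and $a_+:=\max(a,0)$ for $a\in\mathbb R$. Gradients of vector functions are transposed Jacobians, and $S^n_{++}$ is the set of symmetric positive definite $n\times n$ matrices.

## 2 Local reduction

Let $\psi(z):=z_1-\|\tilde z\|$. For $\eta\in\mathcal K^m$ and $z\in\mathbb R^m$, the Cauchy-Schwarz inequality gives

$$
\eta^\top z\ge\eta_1\psi(z).
\tag{2.1}
$$

If $\tilde z\ne0$, equality forces $\eta=\eta_1(1,-\tilde z/\|\tilde z\|)$.

The lower-level problem $P(x)$ is to minimize $\lambda(x,t):=\psi(g(x,t))$ over $t\in T$. Put $\varphi(x):=-\min_{t\in T}\lambda(x,t)$. Since $T$ is compact, $\varphi$ is continuous. A point $x$ is feasible for (1.1) exactly when $\varphi(x)\le0$.

Fix $\varepsilon>0$, and let $T_\varepsilon(x)$ be the set of local minimizers $t$ of $P(x)$ with $\lambda(x,t)\le-\varphi(x)+\varepsilon$. It contains all global minimizers, so

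$$
\min_{t\in T_\varepsilon(x)}\lambda(x,t)=-\varphi(x).
\tag{2.2}
$$

For $t\in T$, let $I(t):=\{i\mid h_i(t)=0\}$, and let $N$ be the matrix with columns $\nabla h_i(t)$, $i\in I(t)$.

**Definition 2.1** (Regularity). *A point $x$ is regular if $T_\varepsilon(x)$ is finite and every $t\in T_\varepsilon(x)$ satisfies the following conditions:*

(a) *$\tilde g(x,t)\ne0$, so that $\lambda$ is $C^2$ near $(x,t)$;*

(b) *$N$ has full column rank, and $\nabla_t\lambda(x,t)=N\mu$ with $\mu_i>0$ for all $i\in I(t)$;*

(c) *$H:=\nabla^2_{tt}\lambda(x,t)-\sum_{i\in I(t)}\mu_i\nabla^2h_i(t)$ is positive definite on $\ker N^\top$.*

This is the regularity of [9] together with condition (a), which is assumed separately there at every iterate and accumulation point.

For regular $x$ and $t\in T_\varepsilon(x)$, define $D\in\mathbb R^{n\times\ell}$ by the linear system

$$
\begin{pmatrix}H&N\\N^\top&0\end{pmatrix}
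\begin{pmatrix}D^\top\\Y\end{pmatrix}
=-\begin{pmatrix}\nabla^2_{tx}\lambda(x,t)\\0\end{pmatrix},
\tag{2.3}
$$

where $N$ and $Y$ are absent if $I(t)=\emptyset$. The coefficient matrix is nonsingular. Indeed, $Hv+Ny=0$ and $N^\top v=0$ imply $v^\top Hv=0$, hence $v=0$ and then $y=0$. Set

$$
A(x,t):=\nabla_xg(x,t)+D\,\nabla_tg(x,t).
\tag{2.4}
$$

In [9], $D$ is interpreted as the gradient of an implicit function, and $A(x,t)$ as the gradient of a reduced constraint. They are computed there by (2.3) and (2.4); see [9, (2.6), (2.7), (3.4)]. We need only these formulas.

The vector $u(x,t):=(1,-\tilde g(x,t)/\|\tilde g(x,t)\|)$ lies in $\mathcal K^m$. At $(x,t)$ it satisfies $u^\top g=\lambda$, $(\nabla_xg)u=\nabla_x\lambda$ and $(\nabla_tg)u=\nabla_t\lambda=N\mu$. Since $DN=0$ by (2.3), we obtain

$$
A(x,t)u(x,t)=\nabla_xg(x,t)u(x,t)=\nabla_x\lambda(x,t).
\tag{2.5}
$$

**Lemma 2.2.** *Let $x^k$ and $x^*$ be regular, $t^k\in T_\varepsilon(x^k)$ and $t^*\in T_\varepsilon(x^*)$. If $(x^k,t^k)\to(x^*,t^*)$, then $A(x^k,t^k)\to A(x^*,t^*)$.*

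*Proof.* For large $k$ we have $I(t^k)\subseteq I(t^*)$. Extending the multipliers by zeros, write $\nabla_t\lambda(x^k,t^k)=\sum_{i\in I(t^*)}\mu_i^k\nabla h_i(t^k)$. Linear independence at $t^*$ gives $\mu_i^k\to\mu_i^*>0$, so $I(t^k)=I(t^*)$ for large $k$. Thus the data of (2.3) converge to those of the nonsingular system at $(x^*,t^*)$, and the solutions converge as well. $\square$

## 3 The SQP-type algorithm

We call $x$ a *KKT point* of (1.1) if it is feasible and there are $q\le n$ indices $t_j\in T_\varepsilon(x)$ and vectors $\eta_j$ such that

$$
\nabla f(x)=\sum_{j=1}^q\nabla_xg(x,t_j)\eta_j,\qquad
\mathcal K^m\ni\eta_j\perp g(x,t_j)\in\mathcal K^m\quad(j=1,\dots,q).
\tag{3.1}
$$

At a regular point $x$, write $T_\varepsilon(x)=\{t_1,\dots,t_r\}$, $g_j:=g(x,t_j)$ and $A_j:=A(x,t_j)$. For $B\in S^n_{++}$, the subproblem is

$$
\mathrm{QSOCP}(x,B):\quad
\begin{array}{ll}
\underset{d\in\mathbb R^n}{\text{Minimize}} & \nabla f(x)^\top d+\tfrac12d^\top Bd\\
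\text{subject to} & g_j+A_j^\top d\in\mathcal K^m\quad(j=1,\dots,r).
\end{array}
$$

A *KKT pair* of this problem is a pair $(d,\eta)$, with $\eta=(\eta_1,\dots,\eta_r)$, satisfying

$$
\nabla f(x)+Bd=\sum_{j=1}^rA_j\eta_j,\qquad
\mathcal K^m\ni\eta_j\perp g_j+A_j^\top d\in\mathcal K^m\quad(j=1,\dots,r).
\tag{3.2}
$$

Put $\sigma(\eta):=\sum_j(\eta_j)_1\ge0$. The merit function is the continuous function $\Phi_\rho(x):=f(x)+\rho\,\varphi(x)_+$.

**Algorithm 1** (Okuno and Fukushima [9])

**Step 0.** Take $x^0\in\mathbb R^n$, $B_0\in S^n_{++}$, $\alpha,\beta\in(0,1)$ and $\delta,\varepsilon,\rho_{-1}>0$. Put $k:=0$.

**Step 1.** Compute a KKT pair $(d^k,\eta^k)$ of $\mathrm{QSOCP}(x^k,B_k)$.

**Step 2.** Terminate if $d^k=0$.

**Step 3.** Put $\rho_k:=\rho_{k-1}$ if $\rho_{k-1}\ge\sigma(\eta^k)$, and $\rho_k:=\sigma(\eta^k)+\delta$ otherwise.

**Step 4.** Let $s_k$ be the largest $s\in\{1,\alpha,\alpha^2,\dots\}$ such that

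$$
\Phi_{\rho_k}(x^k+sd^k)-\Phi_{\rho_k}(x^k)\le-\beta s\,(d^k)^\top B_kd^k.
\tag{3.3}
$$

**Step 5.** Put $x^{k+1}:=x^k+s_kd^k$, choose $B_{k+1}\in S^n_{++}$, increase $k$ by one, and go to Step 1.

## 4 Convergence analysis

### 4.1 Analysis at a single point

Our first assumption is Assumption 4.1 of [9]. It ensures that Step 1 can be carried out.

**Assumption 4.1.** *Each iterate $x^k$ is regular, and $\mathrm{QSOCP}(x^k,B_k)$ has a KKT pair.*

For regular $x$ and $e\in\mathbb R^n$, define

$$
\theta(x,e):=\min_{1\le j\le r}\psi(g_j+A_j^\top e).
$$

Then $\theta(x,0)=-\varphi(x)$ by (2.2), and $\theta(x,e)>0$ means that $e$ is a Slater point of the subproblem.

Let $(d,\eta)$ be a KKT pair of $\mathrm{QSOCP}(x,B)$. Using the equation in (3.2), then complementarity, and then (2.1), we obtain for every $e\in\mathbb R^n$

$$
(\nabla f(x)+Bd)^\top(e-d)
=\sum_j\eta_j^\top A_j^\top(e-d)
=\sum_j\eta_j^\top(g_j+A_j^\top e)
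\ge\sigma(\eta)\,\theta(x,e).
\tag{4.1}
$$

**Proposition 4.2.** *Let $x$ be regular, let $B\in S^n_{++}$, and let $(d,\eta)$ be a KKT pair of $\mathrm{QSOCP}(x,B)$.*

(a) *If $d=0$, then $x$ is a KKT point of (1.1).*

(b) *If $d\ne0$ and $\rho\ge\sigma(\eta)$, then some $s\in\{1,\alpha,\alpha^2,\dots\}$ satisfies*

$$
\Phi_\rho(x+sd)-\Phi_\rho(x)<-\beta s\,d^\top Bd.
\tag{4.2}
$$

*Proof.* (a) All $g_j$ lie in $\mathcal K^m$, so $x$ is feasible by (2.2). Since $0=\eta_j^\top g_j\ge(\eta_j)_1\psi(g_j)\ge0$, equality holds in (2.1), and $\eta_j=(\eta_j)_1u(x,t_j)$. Hence (2.5) turns (3.2) into (3.1) with $q=r$. By Carathéodory's theorem, a sum of vectors in $\mathbb R^n$ is a nonnegative combination of at most $n$ of them. Dropping and rescaling multipliers therefore gives $q\le n$.

(b) For each $s$, choose a global minimizer $\tau_s$ of $P(x+sd)$. Let $s\to0$ along a subsequence of $1,\alpha,\alpha^2,\dots$ on which $\tau_s$ converges, say to $\tau$. By continuity, $\lambda(x,\tau)=-\varphi(x)$. Thus $\tau=t_j$ for some $j$, and $\lambda$ is $C^1$ near $(x,\tau)$. By (2.5), (3.2) and (2.1),

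$$
-\varphi(x)+\nabla_x\lambda(x,\tau)^\top d=u(x,\tau)^\top(g_j+A_j^\top d)\ge0.
$$

The mean value theorem and $-\lambda(x,\tau_s)\le\varphi(x)$ now give

$$
\varphi(x+sd)=-\lambda(x,\tau_s)-s\nabla_x\lambda(x,\tau)^\top d+o(s)\le(1-s)\varphi(x)+o(s).
$$

Taking positive parts, we get $\varphi(x+sd)_+\le(1-s)\varphi(x)_++o(s)$. Moreover, (4.1) with $e=0$ gives

$$
\nabla f(x)^\top d+d^\top Bd\le\sigma(\eta)\varphi(x)\le\rho\,\varphi(x)_+.
$$

Therefore

$$
\Phi_\rho(x+sd)-\Phi_\rho(x)\le s\bigl(\nabla f(x)^\top d-\rho\,\varphi(x)_+\bigr)+o(s)\le-s\,d^\top Bd+o(s).
$$

Since $\beta<1$ and $d^\top Bd>0$, (4.2) holds for all sufficiently small $s$ in the subsequence. $\square$

### 4.2 Global convergence

When the algorithm does not terminate, we assume the following.

**Assumption 4.3.**

(a) *There are $\gamma_2\ge\gamma_1>0$ with $\gamma_1\|v\|^2\le v^\top B_kv\le\gamma_2\|v\|^2$ for all $v$ and $k$.*

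(b) *The sequence $\{x^k\}$ is bounded.*

*In addition, each accumulation point $x^*$ of $\{x^k\}$ has the following properties.*

(c) *It is regular.*

(d) *There are continuous functions $t_1(\cdot),\dots,t_r(\cdot)$ near $x^*$, where $r=|T_\varepsilon(x^*)|$, such that $T_\varepsilon(x)=\{t_1(x),\dots,t_r(x)\}$ for all $x$ near $x^*$.*

(e) *There is an $e\in\mathbb R^n$ with $\theta(x^*,e)>0$.*

These conditions are contained in Assumption 4.5 of [9]. Our (a) and (b) are its (a) and (b), our (c) is its (d) and (e), our (d) follows from its (f), and our (e) is its (g). We omit its condition (c), the boundedness of $\{d^k\}$.

**Proposition 4.4.** *Let Assumptions 4.1 and 4.3 hold, and let $x^k\to x^*$ along a subsequence. Then, along a further subsequence, $(B_k,d^k,\eta^k)$ converges to some $(B,d,\eta)$, where $B\in S^n_{++}$ and $(d,\eta)$ is a KKT pair of $\mathrm{QSOCP}(x^*,B)$.*

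*Proof.* Consider large $k$ in the subsequence. By (d), $T_\varepsilon(x^k)$ consists of the $r$ distinct points $t_j(x^k)$, and we number the multipliers accordingly. By continuity of $g$ and Lemma 2.2, the data $g_j,A_j$ at $x^k$ converge to those at $x^*$. With $e$ as in (e), it follows that $\theta(x^k,e)\ge c$ for some constant $c>0$. Then (4.1) and (a) give

$$
c\,\sigma(\eta^k)+\gamma_1\|d^k\|^2
\le\nabla f(x^k)^\top(e-d^k)+(d^k)^\top B_ke
\le M(1+\|d^k\|)
$$

with $M$ independent of $k$. Hence $d^k$ and $\sigma(\eta^k)$ are bounded. So is $\eta^k$, because $\|\eta^k_j\|\le\sqrt2\,(\eta^k_j)_1$. Extract a convergent subsequence of $(B_k,d^k,\eta^k)$ and pass to the limit in (a) and (3.2). $\square$

We can now prove the main theorem, which contains [9, Theorem 4.7].

**Theorem 4.5.** *Let Assumption 4.1 hold. Then every line search in Algorithm 1 is finite, and if the algorithm terminates, it does so at a KKT point of (1.1). If it does not terminate and Assumption 4.3 holds, then $\rho_k$ is eventually constant, $d^k\to0$, and every accumulation point of $\{x^k\}$ is a KKT point of (1.1).*

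*Proof.* Step 3 ensures $\rho_k\ge\sigma(\eta^k)$, so the first two assertions follow from Proposition 4.2. Suppose that the algorithm does not terminate and Assumption 4.3 holds.

By boundedness of $\{x^k\}$ and Proposition 4.4, every subsequence of $\{\sigma(\eta^k)\}$ has a convergent subsequence. Thus $\{\sigma(\eta^k)\}$ is bounded, and so is $\{\rho_k\}$. Each change increases $\rho_k$ by more than $\delta$, so $\rho_k$ eventually equals a constant $\rho$. From then on, $\Phi_\rho(x^k)$ is decreasing and bounded below. Hence

$$
\Phi_\rho(x^{k+1})-\Phi_\rho(x^k)\to0.
\tag{4.3}
$$

Take any subsequence along which $x^k$ converges, say to $x^*$, and refine it as in Proposition 4.4. The limit $(B,d,\eta)$ satisfies $\rho\ge\sigma(\eta)$.

Suppose that $d\ne0$. Proposition 4.2(b), applied at $x^*$, provides a fixed $s\in\{1,\alpha,\alpha^2,\dots\}$ satisfying (4.2). That inequality is strict, and both sides are continuous in $(x,B,d)$. Therefore this same $s$ satisfies (3.3) for all large $k$ in the subsequence. For these $k$ we have $s_k\ge s$, and so

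$$
\Phi_\rho(x^{k+1})-\Phi_\rho(x^k)\le-\beta s\,(d^k)^\top B_kd^k\ \longrightarrow\ -\beta s\,d^\top Bd<0.
$$

This contradicts (4.3). Hence $d=0$, and $x^*$ is a KKT point by Proposition 4.2(a).

Finally, every subsequence of $\{x^k\}$ has a convergent subsequence, to which the argument applies. Thus $d^k\to0$. $\square$

## 5 Concluding Remarks

We have proved the global convergence theorem of Okuno and Fukushima for their algorithm under their assumptions, with the boundedness of the search directions obtained as a conclusion. The nondegeneracy conditions in Definition 2.1(b) and (c) serve only to define the matrices $A(x,t)$ and to establish (2.5) and Lemma 2.2. The local convergence rate [9, Theorem 4.9] is a separate result, derived there from [13] under further assumptions, and is not treated here.
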